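# Fixed-Time ISS without Dead Zones for Discrete-Time Networks in Implication Form: Exact Scheduling Conditions and Sharp Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent small-gain theorems for fixed-time input-to-state stability (FxT-ISS) in discrete time require loop gains that are bounded and have a dead zone, which excludes linear gains. We show that both requirements can be dropped when the subsystems have extinction-based Lyapunov functions in implication form and are updated according to a suitable schedule. A combinatorial condition, independent of the gains, characterizes the periodic schedules that work for all such small-gain networks on a given graph. We then prove lower bounds for all state-independent schedules. For $n$ fully coupled subsystems that each settle in one step in isolation, the optimal worst-case settling time is exactly $2^n-1$, however small the linear gains are. For every $\varepsilon\in(0,1)$ and large $n$, there are also graphs of bounded degree on which any schedule that works for all these networks leaves some subsystem idle for $(2-\varepsilon)^n$ consecutive steps.

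## I. INTRODUCTION

Small-gain theorems infer the stability of a network from estimates for its parts. For *fixed-time* stability, meaning exact convergence within a time independent of the initial state [3], the continuous-time theory resembles the asymptotic one. Tang, Krstić and Poveda [4] obtain FxT-ISS of a feedback loop from implication-form Lyapunov functions and the usual small-gain inequality. Their result allows linear gains and needs no time-scale separation. The discrete-time results are more restrictive. Extending Lyapunov conditions such as those of [5], Rubaiyat and Poveda [1] introduced *extinction-based* Lyapunov functions and proved a small-gain theorem in which every coupling gain must be bounded and vanish near the origin. The finite-horizon theorem of their companion paper [2] requires an iterate of the loop gain to vanish identically. Neither result applies to a nonzero linear loop gain. It is also shown in [1] that, in contrast with asymptotic ISS, the implication form of the Lyapunov inequality is strictly stronger than the dissipation form. This raises the question of whether the stronger form can replace the restrictions on the gains.

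In this paper, we show that it cannot do so when all subsystems are updated at once, but that it can under a suitable update schedule. First, we define *clearing windows* of a schedule and prove that the network satisfies an extinction inequality across each of them, under the ordinary small-gain condition. We also prove that the clearing property is necessary for a guarantee that covers all networks on the graph. Second, we determine the cost. A clearing window of length $2^n-1$ always exists, and one explicit piecewise-linear network cannot be settled faster by any schedule fixed in advance. Finally, we show that exponential time-scale separation is unavoidable even on some graphs of bounded degree, whatever settling time is allowed.

Asymptotic convergence of asynchronous iterations under max-norm contraction is classical [6]. Update sequences that give exact convergence have been studied for linear gossiping [7] and for Boolean networks [8], [9]. The closest of these works is [9], which uses Gray codes to obtain exponential lengths for Boolean networks with acyclic state graphs. The subsystems considered here have continuous states and disturbances, and they are known only through Lyapunov inequalities. The update order in Lemma 1 is the classical ruler sequence of the reflected Gray code, and the count in Theorem 3(a) is familiar from blind switch-flipping puzzles.

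## II. PRELIMINARIES

### A. Notation

We write $[n]:=\{1,\dots,n\}$ and $[s]_+:=\max\{s,0\}$, and $|x|_{\mathcal A}$ is the Euclidean distance from $x$ to $\mathcal A$. A maximum over the empty set is zero. The classes $\mathcal K$ and $\mathcal K_\infty$ are standard, and $h^k$ is the $k$-fold composition of $h$.

For a continuous positive definite $\psi:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$, let $h_\psi(s):=\max_{0\le t\le s}[t-\psi(t)]_+$. As in [1], $\psi\in\mathcal E^M_{\rm FxT}$ means that $h_\psi^M\equiv0$. In that case $h_\psi$ is continuous, nondecreasing and bounded, and $h_\psi(s)<s$ for $s>0$ [1, Lemma 1].

Throughout, $G$ is a loopless directed graph on $[n]$, and $N_i$ is the set of in-neighbors of $i$. Symmetric graphs are identified with undirected graphs, and $K_n$ is the complete graph.

### B. The Clearing Property

A *schedule* is a sequence $S_0,S_1,\dots$ of subsets of $[n]$, fixed in advance, in which every node appears infinitely often. *Step* $k$ leads from time $k$ to time $k+1$ and updates the nodes of $S_k$. The *window* $[k_0,k_1]$ consists of the steps $k_0,\dots,k_1-1$ and has length $k_1-k_0$.

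**Definition 1.** A *chain* on $[k_0,k_1]$ is a sequence of nodes $p(k_0),\dots,p(k_1)$ such that

$$
p(k)\in N_{p(k+1)}\ \text{ if }p(k+1)\in S_k,\qquad p(k)=p(k+1)\ \text{ otherwise}.\tag{1}
$$

An *echo* is a pair of times $k<l$ such that $p(k)=p(l)$ and this node is updated exactly once in the steps $k,\dots,l-1$. A window is *clearing* if every chain on it has an echo. The least length of a clearing window, over all schedules, is denoted by $\tau(G)$. □

A chain is a route along which an error can be passed between subsystems. Any window that contains a clearing window is itself clearing.

A *$d$-ranking* of $G$ assigns ranks in $[d]$ to the nodes so that every directed path between two distinct nodes of equal rank contains a node of higher rank. Every graph has an $n$-ranking. For symmetric $G$, the least possible $d$ is the *tree-depth* $\operatorname{td}(G)$ [10, Ch. 6].

**Lemma 1.** Given a $d$-ranking, let $C_l$ be the set of nodes of rank $l$. Let $Z_0$ be the empty sequence, and define $Z_l:=(Z_{l-1},C_l,Z_{l-1})$. Then a window whose update sets are $Z_d$ is clearing. Hence $\tau(G)\le2^d-1$. □

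For three nodes of distinct ranks, this gives the order $1,2,1,3,1,2,1$. The two standard schedules, by contrast, work only on special graphs.

**Proposition 1.**

(a) The synchronous schedule $S_k\equiv[n]$ has a clearing window if and only if $G$ has no directed cycle.

(b) For symmetric $G$, the Gauss–Seidel schedule $1,\dots,n,1,\dots,n,\dots$ has a clearing window if and only if $G$ is a forest. □

## III. A SMALL-GAIN THEOREM WITHOUT DEAD ZONES

We consider networks of the form

$$
x_i(k+1)=\begin{cases}g_i(x(k),u_i(k)),& i\in S_k,\\ x_i(k),& i\notin S_k,\end{cases}\tag{2}
$$

where $x_i$ and $g_i$ take values in $X_i\subset\mathbb R^{n_i}$. The target is $\mathcal A=\prod_i\mathcal A_i$, with each $\mathcal A_i\subset X_i$ nonempty and closed. The following is [1, Def. 2], with the settling time made explicit.

**Definition 2.** System (2) is *FxT-ISS with horizon $T$* if there are $\gamma\in\mathcal K$ and a function $\beta$ such that every solution satisfies

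$$
|x(k)|_{\mathcal A}\le\max\Big\{\beta(|x(0)|_{\mathcal A},k),\ \gamma\big(\max_{l<k}|u(l)|\big)\Big\},\qquad k\ge0.
$$

Here $\beta$ is nonincreasing in $k$, $\beta(\cdot,k)\in\mathcal K$ for $k<T$, and $\beta(\cdot,k)\equiv0$ for $k\ge T$. □

### A. Main Assumptions and Results

**Assumption 1.** For each $i$, there are a continuous function $V_i$, functions $\underline\alpha_i,\overline\alpha_i,\chi_i\in\mathcal K_\infty$ and $\psi_i\in\mathcal E^{M_i}_{\rm FxT}$, and continuous nondecreasing gains $\gamma_{ij}$, $j\in N_i$, with $\gamma_{ij}(0)=0$, such that

$$
\underline\alpha_i(|x_i|_{\mathcal A_i})\le V_i(x_i)\le\overline\alpha_i(|x_i|_{\mathcal A_i}).
$$

Moreover, with $\theta_i:=\max_{j\in N_i}\gamma_{ij}(V_j(x_j))$ and $V_i^+:=V_i(g_i(x,u_i))$, all $(x,u_i)$ satisfy

$$
\max\{V_i(x_i),V_i^+\}>\theta_i\ \Longrightarrow\ V_i^+\le h_{\psi_i}(V_i(x_i))+\chi_i(|u_i|).\tag{3}
$$

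**Assumption 2.** There are $\sigma_i\in\mathcal K_\infty$ such that $\sigma_i^{-1}\circ\gamma_{ij}\circ\sigma_j(s)<s$ for all $s>0$, $i\in[n]$ and $j\in N_i$. □

**Remark 1.** Condition (3) is a network version of the implication form in [1, Prop. 2]. Indeed, let $\phi,\kappa\in\mathcal K_\infty$. Suppose that $V_i^+\le h_{\psi_i}(V_i)$ whenever $V_i\ge\max\{\theta_i,\phi(|u_i|)\}$, and that $V_i^+\le\max\{\theta_i,\kappa(|u_i|)\}$ otherwise. Then (3) holds with $\chi_i=\max\{\phi,\kappa\}$. Assumption 2 is the ordinary small-gain condition. For $\mathcal K_\infty$ gains on a strongly connected graph, it is equivalent to the cycle condition [11]. □

**Example 1.** For $n\ge2$ and $\lambda\in(0,1)$, consider the scalar subsystems

$$
g_i(x)=\Big[\lambda\max_{j\ne i}|x_j|-|x_i|\Big]_+.\tag{4}
$$

Both assumptions hold with $\mathcal A=\{0\}$, $V_i=|x_i|$, $\psi_i=\sigma_i=\operatorname{id}$, $M_i=1$ and $\gamma_{ij}(s)=\lambda s$. For $n=2$, synchronous updates give $(1,0)\mapsto(0,\lambda)\mapsto(\lambda^2,0)\mapsto\cdots$, which never reaches the origin. The order $1,2,1$ sends every state to the origin.

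The implication form is needed as well. The maps $g_i(x)=\lambda|x_{3-i}|$ satisfy the dissipation inequality of [1, Assumption 2] with the same gains, yet positive states remain positive under every schedule. □

Our first main result gives an extinction inequality across each clearing window.

**Theorem 1.** Let Assumptions 1 and 2 hold, and define

$$
W(x):=\max_i\sigma_i^{-1}(V_i(x_i)),\qquad M:=1+\sum_i(M_i-1).
$$

There are $\psi\in\mathcal E^M_{\rm FxT}$ and $\rho\in\mathcal K_\infty$, depending only on the functions $\psi_i,\chi_i,\sigma_i$, such that on every clearing window $[k_0,k_1]$ all solutions satisfy

$$
W(x(k_1))-W(x(k_0))\le-\psi(W(x(k_0)))+\rho\big(\max_{k_0\le l<k_1}|u(l)|\big).\tag{5}
$$

If $[0,T]$ can be split into $M$ clearing windows, then (2) is FxT-ISS with horizon $T$. In particular, repeating $Z_d$ gives the horizon $M(2^d-1)$. □

**Remark 2.** Couplings of the type treated in [1] can be added without being counted as arcs of $G$. Replace $h_{\psi_i}(V_i)$ in (3) by $\max\{h_{\psi_i}(V_i),\max_{j\ne i}\tilde\gamma_{ij}(V_j)\}$, where the continuous nondecreasing gains $\tilde\gamma_{ij}$ are bounded, vanish near zero, and satisfy the inequality of Assumption 2. The proof still applies, with different $M,\psi,\rho$, once their scaled versions are included in the maximum defining $a$ in Section V-C and $H$ is taken to bound them too. If $G$ has no arcs, one synchronous step is clearing, and this recovers [1, Thm. 2]. □

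To state the converse, call a network on $G$ *elementary with gain* $\lambda\in(0,1)$ if it has scalar states, no inputs, and continuous time-invariant maps $g_i$ that depend only on $x_i$ and $(x_j)_{j\in N_i}$ and satisfy

$$
0\le g_i(x)\le\Big[\lambda\max_{j\in N_i}|x_j|-|x_i|\Big]_+.\tag{6}
$$

Such a network satisfies both assumptions with the data of Example 1, so $M=1$.

**Theorem 2.** Fix $G$, a schedule, and $\lambda\in(0,1)$.

(a) If $[0,T]$ is not clearing, then some elementary network with gain $\lambda$ has a solution with $x(T)\ne0$.

(b) If no window is clearing, then some elementary network with gain $\lambda$ has a solution that never reaches the origin. □

Thus a periodic schedule gives FxT-ISS for all networks on $G$ satisfying Assumptions 1 and 2 if and only if it has a clearing window. Moreover, $\tau(G)$ is exactly the least horizon that one schedule can guarantee for all such networks with $M=1$.

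### B. Application: Projected Coordinate Descent

Let $f$ be a $C^2$ cost on a product of nondegenerate closed intervals $X_i$, and suppose that its minimizer $x^\star$ is a vertex of this product. We allow $\nabla f(x^\star)=0$, so the minimum need not be sharp. Assume that

$$
\partial_{ii}f\ge\mu>0,\qquad \sum_{j\ne i}|\partial_{ij}f|\le c\mu,\qquad c<\tfrac12 .
$$

Let $N_i:=\{j\ne i:\partial_{ij}f\not\equiv0\}$, and consider the over-relaxed update

$$
g_i(x,u_i)=\Pi_{X_i}\big(x_i-2\mu^{-1}\partial_if(x)+u_i\big),
$$

where $\Pi_{X_i}$ is the projection onto $X_i$.

After translating and reflecting the coordinates, we have $x^\star=0$, $X_i\subset\mathbb R_{\ge0}$ and $\partial_if(0)\ge0$. With $m_i:=\max_{j\in N_i}x_j$, integrating the Hessian gives $\partial_if(x)\ge\mu x_i-c\mu m_i$. Hence

$$
0\le g_i(x,u_i)\le[2cm_i-x_i]_++|u_i|.
$$

Fix $\lambda\in(2c,1)$. If $x_i>\lambda m_i$, then $g_i\le|u_i|$. If $g_i>\lambda m_i$, then $g_i\le(2c/\lambda)g_i+|u_i|$. So (3) holds with the data of Example 1 and $\chi_i(s)=\lambda s/(\lambda-2c)$.

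By Theorem 1, the algorithm is FxT-ISS with horizon $T$ whenever $[0,T]$ is clearing. It uses only partial derivatives and projections, and the cost need not be quadratic.

## IV. LOWER BOUNDS ON SETTLING TIME AND TIME-SCALE SEPARATION

The next result shows that the horizon in Theorem 1 is optimal on the complete graph when $M=1$, even if many nodes may be updated in one step.

**Theorem 3.**

(a) Let $n\ge2$ and $\lambda\in(0,1)$. Under every schedule, network (4) has a solution with $x(0)\in\{0,1\}^n$ and $x(k)\ne0$ for all $k\le2^n-2$. Consequently,

$$
\tau(K_n)=2^n-1.
$$

(b) Every symmetric graph satisfies $\operatorname{td}(G)\le\tau(G)\le2^{\operatorname{td}(G)}-1$. □

By (b), $\tau$ is bounded on a family of symmetric graphs exactly when tree-depth is bounded. Standard tree-depth estimates [10] also make $\tau$ polynomial in $n$ for bounded treewidth, and $2^{O(\sqrt n)}$ for planar graphs.

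**Remark 3.** It matters that the schedule is fixed in advance. For network (4), updating the nodes in decreasing order of $|x_i(0)|$ reaches the origin in $n$ steps. □

Theorem 3 leaves open whether bounded degree removes the exponential cost, and whether a longer schedule could avoid the widely separated update rates of $Z_d$. Our last result rules out both possibilities. Call a schedule *$B$-regular* if every node is updated at least once in every $B$ consecutive steps. This is the update requirement in the partial asynchronism model of [6].

**Theorem 4.** For every $\varepsilon\in(0,1)$ there is $\Delta$ such that, for all sufficiently large $n$, some symmetric graph $G$ on $n$ nodes with maximum degree at most $\Delta$ has the following property. For $B:=\lceil(2-\varepsilon)^n\rceil$, no $B$-regular schedule has a clearing window.

Consequently, $\tau(G)>(2-\varepsilon)^n$. Moreover, for every $B$-regular schedule and every $\lambda\in(0,1)$, some elementary network on $G$ with gain $\lambda$ has a solution that never reaches the origin. □

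The base $2$ is optimal. On any graph, give the nodes distinct ranks and repeat $(Z_{n-1},C_n)$. This schedule is $2^{n-1}$-regular and begins with $Z_n$.

## V. PROOFS

### A. Proof of Lemma 1

We show by induction that an echo-free chain on a window with update sets $Z_l$ starts at a node of rank greater than $l$. For $l=d$ this proves the lemma, and for $l=0$ it is trivial.

Suppose that an echo-free chain on $Z_l$ starts at rank at most $l$. A chain can move only to a node that is being updated, so all its nodes have rank at most $l$. By the induction hypothesis, its positions $i$ and $i'$ at the starts of the two copies of $Z_{l-1}$ both have rank exactly $l$.

The chain provides a directed walk from $i$ to $i'$ with no node of higher rank, so $i=i'$. This node is updated exactly once between the two times, at the step $C_l$. That is an echo, a contradiction. ∎

### B. Proof of Proposition 1

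(a) Under synchronous updates, chains are directed walks. An echo would require $p(k)=p(k+1)$, which is impossible without loops. So a window is clearing exactly when $G$ has no walk of that length, and such a length exists exactly when $G$ is acyclic.

(b) A chain cannot stay at a node while that node is updated. Hence it moves at least once in every $n$ steps. Suppose that it moves from $i$ to $j$ at step $k$, and that its next move, at step $l$, returns to $i$. Then $l<k+n$, so $(k,l+1)$ is an echo. In a forest, an echo-free chain therefore follows a simple path and makes at most $n-1$ moves. Every window of length $n^2$ is then clearing.

Now suppose that $G$ has a cycle of length $\ell\ge3$. Start just after an update of one of its nodes, and go around the cycle, always moving at the first update of the next node. The move from $i$ to $j$ takes $(j-i)\bmod n$ steps, so it occurs before $i$ is updated again.

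The lap times in the two directions are multiples of $n$, and their sum is $\ell n$. One of them is therefore at least $2n$. In that direction, every node is updated at least twice from one visit to the next, which gives an infinite echo-free chain. By periodicity, no window is clearing. ∎

### C. Proof of Theorem 1

The scaling in Step 1 and the iteration in Step 4 follow [1]. The clearing property enters in Step 3.

*Step 1: Two alternatives for each update.* Let

$$
Y_i:=\sigma_i^{-1}(V_i),\qquad a_i:=\sigma_i^{-1}\circ h_{\psi_i}\circ\sigma_i,\qquad a:=\max_ia_i .
$$

The function $a$ is continuous, nondecreasing and bounded, with $a(s)<s$ for $s>0$.

For each $s$, we have $a^M(s)=a_{i_M}\circ\cdots\circ a_{i_1}(s)$ for some indices. Some index $i$ occurs at least $M_i$ times. All factors are nondecreasing and at most the identity, so deleting the other factors gives $a^M(s)\le a_i^{M_i}(s)=0$. Thus $\psi:=\operatorname{id}-a$, for which $h_\psi=a$, belongs to $\mathcal E^M_{\rm FxT}$.

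Let $H$ bound all the functions $h_{\psi_i}$, and set

$$
\widehat\chi(r):=\max_i\max_{0\le t\le H}\big[\sigma_i^{-1}(t+\chi_i(r))-\sigma_i^{-1}(t)\big].
$$

This function is continuous, nondecreasing and zero at zero. Write $Y_i(k)$ and $W(k)$ for values along a solution. If $i\in S_k$ and $|u(k)|\le r$, then at least one of the following holds:

$$
Y_i(k+1)\le a(W(k))+\widehat\chi(r),\tag{7a}
$$

$$
\max\{Y_i(k),Y_i(k+1)\}<Y_j(k)\quad\text{for some }j\in N_i.\tag{7b}
$$

Indeed, (7a) holds if the premise of (3) holds or if $V_i^+=0$. Otherwise $0<\max\{V_i,V_i^+\}\le\gamma_{ij}(V_j)$ for some $j\in N_i$. Then $V_j>0$, and Assumption 2 gives (7b).

*Step 2: A bound valid for every schedule.* Define

$$
\eta(r):=\max\{s\ge0:\ s\le a(s)+\widehat\chi(r)\}.
$$

The maximum exists because $a$ is continuous and bounded. For $R\ge\eta(r)$ we have $a(R)+\widehat\chi(r)\le R$, with equality at $R=\eta(r)$. In particular, $\widehat\chi\le\eta$.

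The function $\eta$ is nondecreasing. Its limit $s_0$ as $r\downarrow0$ satisfies $s_0\le a(s_0)$, so $s_0=0$. We can therefore choose $\rho\in\mathcal K_\infty$ with $\rho\ge\eta$.

By (7a) and (7b), each set $\{W\le R\}$ with $R\ge\eta(r)$ is invariant under inputs bounded by $r$. For such inputs,

$$
W(k)\le\max\{W(k_0),\eta(r)\},\qquad k\ge k_0.\tag{8}
$$

*Step 3: Decrease across a clearing window.* Let $r$ be the largest input norm on the window, and put

$$
R:=\max\{W(k_0),\eta(r)\},\qquad L:=a(R)+\widehat\chi(r).
$$

Either value of $R$ gives $L\le a(W(k_0))+\rho(r)$. So (5) follows once we show that $W(k_1)\le L$.

Suppose otherwise, and choose $p(k_1)$ with $Y_{p(k_1)}(k_1)>L$. We extend $p$ backward, keeping $y(k):=Y_{p(k)}(k)$ above $L$. If $p(k+1)\notin S_k$, put $p(k)=p(k+1)$. If $p(k+1)\in S_k$, then (8) excludes (7a), and we take $p(k)$ to be a node $j$ given by (7b).

The result is a chain along which $y$ is nonincreasing in time and

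$$
Y_{p(t+1)}(t)<y(t)\quad\text{whenever }p(t+1)\in S_t.\tag{9}
$$

This chain has an echo $(k,l)$ at some node $i$. Let $t$ be the only step among $k,\dots,l-1$ that updates $i$. Applying (1) backward from time $l$ gives $p(t+1)=i$. Since $i$ is not updated in the steps $k,\dots,t-1$,

$$
Y_i(t)=Y_i(k)=y(k)\ge y(t).
$$

This contradicts (9).

*Step 4: The FxT-ISS estimate.* Let $F_r(s):=a(s)+\rho(r)$ and $\Gamma(r):=F_r^{M-1}(\sup a+\rho(r))$. The function $\Gamma$ is continuous and nondecreasing, and $\Gamma(0)=\sup a^M=0$.

Fix $k$, and let $r:=\max_{l<k}|u(l)|$. If $k<T$, then (8) gives $W(k)\le\max\{W(0),\rho(r)\}$. If $k\ge T$, applying (5) on the $M$ windows gives $W(T)\le\Gamma(r)$. Then (8) gives $W(k)\le\Gamma(r)+\rho(r)$.

Assumption 1 provides $\underline\alpha,\overline\alpha\in\mathcal K_\infty$ with $\underline\alpha(|x|_{\mathcal A})\le W(x)\le\overline\alpha(|x|_{\mathcal A})$. Definition 2 now holds with $\beta(\cdot,k)=\underline\alpha^{-1}\circ\overline\alpha$ for $k<T$ and $\gamma=\underline\alpha^{-1}\circ(\Gamma+\rho)$. ∎

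### D. Proof of Theorem 2

In case (a), take an echo-free chain $p$ on $[0,T]$. In case (b), König's lemma gives an infinite echo-free chain starting at time $0$. We construct a trajectory on the time interval of $p$, and then find maps that generate it.

*Step 1: The trajectory.* Let $\zeta:=\lambda/2$, and call $1,\zeta,\zeta^2,\dots$ the *powers*. The *local state* of $i$ is $(x_i,(x_j)_{j\in N_i})$. Call it *live* if, for some $j\in N_i$, the value $x_j$ is a power and $x_i\le\zeta x_j$.

Set $x_{p(0)}(0)=1$, with all other entries zero. At step $k$, each $i\in S_k$ writes:

- zero, if its local state is not live;
- $\zeta^{k+1}$, if its local state is live and $p(k+1)=i$;
- otherwise, a positive number that has not been used before, is not a power, and is at most $\zeta^{k'+1}$, where $k'>k$ is the next step that updates $i$.

No positive value is written twice. Values written at step $k$ are at most $\zeta^{k+1}$, and powers present at time $k$ are at least $\zeta^k$.

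We claim that $x_{p(k)}(k)$ is always a power, so that $x(k)\ne0$. In the induction, only a step with $i:=p(k+1)\in S_k$ needs attention.

If $x_i(k)$ were a power, there would be a time $l\le k$ with $p(l)=i$ and no update of $i$ in the steps $l,\dots,k-1$. Then $(l,k+1)$ would be an echo. Hence $x_i(k)$ is zero or was written by the third rule, and

$$
x_i(k)\le\zeta^{k+1}\le\zeta x_{p(k)}(k).
$$

The local state is therefore live, and $i$ writes a power.

*Step 2: The written value is a function of the local state.* Suppose that $i$ has the same local state at two of its update steps $k<l$. If this state is not live, both written values are zero.

Suppose that it is live, with witness $j$. Positive values do not repeat, so $j$ is not updated in the steps $k,\dots,l-1$. The value $x_i(k)$ is at most $\zeta x_j(k)$, and so is every value written from step $k$ on. Every update of $i$ in these steps therefore finds a live state and writes a new positive number. This contradicts $x_i(l)=x_i(k)$.

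*Step 3: Continuous maps.* In a live state at step $k$, with witness $j$, the right side of (6) is at least

$$
2\zeta x_j-\zeta x_j\ge\zeta^{k+1}.
$$

So all written values satisfy (6).

Let $D_i$ consist of the origin and the local states at the updates of $i$. In case (a), $D_i$ is finite. In case (b), $x(k)\to0$, so $D_i$ is compact and can accumulate only at the origin. By (6), the written values, together with the value zero at the origin, define a continuous function on $D_i$.

Extend this function to a nonnegative continuous function by Tietze's theorem. Let $g_i$ be the minimum of the extension and the right side of (6). The resulting elementary network generates the trajectory. ∎

### E. Proof of Theorem 3

(a) Consider a nonzero state $x\ge0$ whose nonzero entries are all at least $\lambda\|x\|_\infty$. Under (4), an updated nonzero entry becomes zero, and an updated zero entry becomes $\lambda\|x\|_\infty>0$. The norm does not increase, so the condition on the entries is preserved. Thus, as long as the state is nonzero, step $k$ replaces its support by the symmetric difference of that support with $S_k$.

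Let $P_0:=\emptyset$ and $P_k:=S_0\triangle\cdots\triangle S_{k-1}$. Some set $A\subset[n]$ differs from all of the $2^n-1$ sets $P_0,\dots,P_{2^n-2}$. The solution starting at the indicator vector of $A$ has support $A\triangle P_k\ne\emptyset$ for every $k\le2^n-2$.

By Theorem 1 with $M=1$, this gives $\tau(K_n)\ge2^n-1$. Lemma 1 gives equality.

(b) The upper bound is Lemma 1. Let a longest path of $G$ have $\ell$ nodes. On a window of length less than $\ell$, build a chain backward from the last node of the path, passing to the preceding node whenever the current one is updated. This chain never returns to a node it has left, so it has no echo. Hence $\tau(G)\ge\ell$.

A depth-first search forest of $G$ has at most $\ell$ levels, and every edge joins a node to one of its ancestors. Ranking the nodes by level, with the roots highest, gives $\operatorname{td}(G)\le\ell$. ∎

### F. Proof of Theorem 4

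We choose a random set of node–time pairs that contains no echo, and show that with positive probability it contains a chain across any given window.

We use the Lovász local lemma [12, Ch. 5] in the following form. Suppose that each of finitely many events has probability at most $P$ and is mutually independent of all but at most $D$ of the others. If $eP(D+1)\le1$, then with positive probability none of them occurs.

*Step 1: The graph.* Let $\mathsf H$ be the binary entropy function. Choose $\delta\in(0,1/6)$ such that

$$
2^{1-\delta-2\mathsf H(3\delta)}>2-\varepsilon,\tag{10}
$$

and let $m:=\lceil\delta n\rceil$. Take $\lceil2/\delta^2\rceil$ independent uniform permutations of $[n]$, and join each node to its images, discarding loops. All degrees are at most $\Delta:=2\lceil2/\delta^2\rceil$.

Given two disjoint $m$-sets, one permutation maps no point of the first into the second with probability at most $(1-m/n)^m\le e^{-\delta^2n}$. So the probability that some such pair has no edge between its sets is at most $4^ne^{-2n}<1$.

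Fix a graph with no such pair. Writing $N(E):=\bigcup_{i\in E}N_i$, we have

$$
|E\cup N(E)|>n-m\quad\text{whenever }|E|\ge m.\tag{11}
$$

Now fix a $B$-regular schedule and a window $[k_0,k_1]$. Prepending $B$ synchronous steps preserves regularity, so we may assume that $k_0\ge B$.

*Step 2: Open nodes.* Let $\nu_i(k)$ be the number of updates of $i$ before time $k$. Let $b_i(k)$ be the first time at which $\nu_i$ takes the value $\nu_i(k)$. Regularity gives $k-B<b_i(k)\le k$.

Take independent fair bits $\xi_{i,s}$ for $i\in[n]$ and $s\in\mathbb Z$. Associate with $(i,k)$ the *epoch* $q:=\lfloor b_i(k)/B\rfloor$. Call $i$ *open at time $k$* if

$$
q\not\equiv i\pmod n\qquad\text{and}\qquad\nu_i(k)\equiv\xi_{i,\lfloor(q-i)/n\rfloor}\pmod2 .
$$

The status of a node, open or not, changes only when the node is updated. A chain is *open* if $p(k)$ is open at time $k$ for every $k$.

An open chain has no echo. To see this, suppose that $\nu_i(l)=\nu_i(k)+1$. Then $b_i(l)-b_i(k)\le B$, so the two epochs are equal or consecutive. If neither is congruent to $i$ modulo $n$, they use the same bit, and only one of the two parities can match it. Hence $i$ is not open at both times.

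Next fix $t\ge B$, and let $q:=\lfloor t/B\rfloor$. Statuses at times in $[t-B,t]$ involve only the epochs $q-2$, $q-1$ and $q$. At most three nodes are congruent to one of these numbers. For every other node, one bit governs the whole interval, and prescribing its status at one time prescribes that bit. We obtain the following estimate.

> (∗) If the statuses of $s$ distinct nodes are prescribed, each at one given time in $[t-B,t]$, then they all occur with probability at most $2^{3-s}$.

*Step 3: Bad times are exponentially unlikely.* Call a time $t\ge B$ *good* if both of the following hold, and *bad* otherwise.

(i) At least $m$ nodes are open at time $t$.

(ii) For every set $U$ of $m$ nodes open at time $t$, there are a time $k\in[t-B,t-1]$ and $m$ distinct nodes, each of which starts an open chain on $[k,t]$ that ends in $U$.

Let $\Phi:=\sum_{l\le2m}\binom nl$, so that $\Phi\le2^{n\mathsf H(3\delta)}$ for large $n$. By (∗), condition (i) fails with probability at most $\Phi2^{3-n}$.

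To estimate the failure of (ii), search backward from $U$. Set $Q_t:=U$ and *mark* the nodes of $U$. For $k=t-1,t-2,\dots$, perform the following round.

1. *Expand* the nodes of $Q_{k+1}\cap S_k$, by marking all their unmarked in-neighbors.
2. *Accept* those newly marked nodes that are open at time $k$.
3. Let $Q_k$ consist of $Q_{k+1}\setminus S_k$ and the nodes just accepted.

Stop after the first round in which the total number of expanded nodes reaches at least $m$. No node is expanded twice. Every node of $U$ is updated in the steps $t-B,\dots,t-1$, so the search stops at some $k\ge t-B$. By induction, every node of $Q_k$ starts an open chain on $[k,t]$ that ends in $U$.

Suppose that $U$ violates (ii). Then $|Q_k|<m$ after every round. Fewer than $m$ nodes are expanded before the last round, at most $m$ are expanded in it, and fewer than $m$ remain afterward. These nodes account for $U$ and for the set $A$ of all accepted nodes. Hence $|A|<2m$.

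The pair $(U,A)$ determines the whole search without reference to the bits, because a newly marked node is accepted exactly when it lies in $A$. It therefore prescribes the status of every marked node at one specified time.

If $E$ is the set of expanded nodes, then all of $E\cup N(E)$ is marked. By (11), more than $n-m$ statuses are prescribed. There are at most $\Phi^2$ pairs $(U,A)$, so by (∗), condition (ii) fails with probability at most $\Phi^22^{m+3-n}$. Altogether,

$$
\Pr(t\text{ is bad})\le\Phi^22^{m+4-n}.\tag{12}
$$

*Step 4: Avoiding all bad times.* For $q\ge1$, let $\mathcal F_q$ be the event that some time $t$ with $\lfloor t/B\rfloor=q$ is bad. By (12),

$$
\Pr(\mathcal F_q)\le P:=32B\cdot2^{-n(1-\delta-2\mathsf H(3\delta))}.
$$

This is exponentially small in $n$, by (10).

The event $\mathcal F_q$ depends only on the bits of the epochs $q-2$, $q-1$ and $q$. Thus $\mathcal F_q$ and $\mathcal F_{q'}$ use disjoint sets of bits when $|q-q'|\ge n+2$. For large $n$ we have $eP(2n+3)\le1$, independently of the schedule and the window. The local lemma then gives a choice of bits for which every time in $[B,k_1]$ is good.

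Start with $m$ nodes open at time $k_1$, which exist by (i). Apply (ii) repeatedly until the time falls below $B$. Concatenation gives an open chain on a window containing $[k_0,k_1]$. This chain has no echo, so $[k_0,k_1]$ is not clearing.

Finally, a clearing window must update every node, since otherwise there is a constant chain with no echo. Repeating a clearing window of length at most $B$ would therefore give a $B$-regular schedule with a clearing window. Hence $\tau(G)>B$. The last assertion of the theorem follows from Theorem 2(b). ∎

## VI. CONCLUSIONS

For subsystems in implication form, the dead-zone and boundedness conditions of the discrete-time FxT-ISS small-gain theorem can be replaced by a condition on the order of updates. The clearing property describes the required orders exactly. For one-step subsystems and state-independent schedules, the optimal worst-case horizon is $2^n-1$, and nearly the same exponential time-scale separation is forced on some graphs of bounded degree. We have not determined whether the factor $M$ in Theorem 1 is optimal when $M>1$, or the growth of $\tau(G)$ on planar grids.
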